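\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\LB}{\mathcal{L}_{CPL}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Log}{\mathsf{Log}}
\newcommand{\Nec}{\boxplus}
\newcommand{\imp}{\rightarrow}
\newcommand{\biimp}{\leftrightarrow}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\val}{\mathit{val}}
\newcommand{\core}{\mathit{core}}
\newcommand{\ax}[1]{\mathsf{#1}}
\newcommand{\C}{\mathcal{C}}

\title{Intending Whether or Not:\\ The Eight Closure Theories of Coherent Intention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
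Which closure principles can a logic of intention accept without making agents intend the side-effects they foresee? We answer this question for all \emph{coherent} logics. These are the consistent, classically based, substitution-closed logics with a normal necessity operator that satisfy five postulates: $\top$ is intended; intentions are consistent; they agglomerate and distribute over conjunction; they are invariant under elementary normal form laws; and an intended disjunction passes to one disjunct when the other is impossible. We prove that the principles by which such a logic derives an intention from intentions and necessities form one of exactly eight theories, and we give a sound and strongly complete system for each. The logic of Khaitovich and \"Ozg\"un realizes one of the two maximal hyperintensional theories. However, it forces an agent who intends $p$ whether or not $q$, and foresees that $p$ brings $q$, to intend $q$. Exactly three of the eight theories avoid this inference. All coherent logics that avoid it agree on which literals an agent must intend, given her ends, her knowledge and her means--end links: those that pass a three-valued version of the test of failure.
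\end{abstract}

\section{Introduction}

A logic of intention has to say which further intentions an agent is committed to by those she has. It can err in two directions. A traveller who intends to take the bus or the tram, and knows that no bus runs, is committed to intending the tram. A patient who intends to have a tooth filled, and knows that this will hurt, is not committed to intending the pain \cite{bratman,cohen}. The \emph{problem of side-effects} is to secure inferences of the first kind without admitting those of the second.

The usual response is to propose a semantics and try it on a list of good and bad principles \cite{cohen,konolige,chen,beddor}. A recent proposal of this kind is the logic $\Log$ of Khaitovich and \"Ozg\"un \cite{ko}. They argue that intention is not even closed under necessary equivalence, and they block that closure by restricting intention to what figures in the agent's decision problem. Their stated aim is a logic that neither over- nor undergenerates, together with an explanation of which closure principles are to be kept. They leave open whether $\Log$ removes the problem or only alleviates it. Moreover, a completeness theorem for one semantics does not tell us what the alternatives are.

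We determine all the alternatives that share five elementary postulates with $\Log$. We call a consistent, substitution-closed logic \emph{coherent} if it is classically based, has a normal necessity operator, and contains these postulates (Definition~\ref{def:coherent}). No semantics is presupposed, and the logic may have any further axioms and operators. Its \emph{closure theory} consists of the principles by which it derives an intention from intentions and necessities. We prove the following.

\begin{enumerate}
\item Coherent logics have \emph{exactly eight} closure theories (Theorem~\ref{thm:eight}), each realized by a strongly complete system (Theorem~\ref{thm:comp}). Seven are hyperintensional, and that of $\Log$ is one of the two maximal ones among the seven.
\item Five of the eight, including that of $\Log$, make an agent intend a foreseen outcome as soon as she intends to act \emph{whether or not} it occurs. All coherent logics without this defect return the same verdict on whether a literal must be intended, given the agent's ends, knowledge and means--end links. The verdict is computed by an explicit test (Theorem~\ref{thm:test}).
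\item Guarding a closure principle by an intensional condition opens no further option. In a coherent logic, the guarded principle either reduces to a principle of the largest of the three remaining theories, or yields the same defect, under that condition, for some possible end (Theorem~\ref{thm:guard}).
\end{enumerate}

The test in the second result is a version of the \emph{test of failure} from the philosophy of criminal law \cite{duff}, which asks whether the agent would have failed had the outcome not occurred. Related counterfactual tests have been proposed as definitions of intention in causal models \cite{hkw,ward,friedenberg}. Here the test is derived, from the postulates and the rejection of a single inference.

The ingredients of our semantics are known. Partial valuations are evaluated by Kleene's strong tables \cite{kleene}, and partial models were applied to intention in \cite{chen}. Restrictions on subject matter come from containment and topic-sensitive logics \cite{angell,fine,berto,ozgunberto}, and truthmaker accounts of knowledge \cite{hawke,saitta} draw on both ideas. These works develop particular systems. The closest classification results we know concern languages without modalities. P\v{r}enosil \cite{prenosil} shows that Belnap--Dunn logic has continuum many finitary extensions, although only classical logic lies properly between strong Kleene logic and the trivial logic. Paoli et al.\ \cite{paoli} study the varieties of De Morgan bisemilattices. Neither concerns the interaction of an attitude with necessity, from which the problem of side-effects arises.

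Section~\ref{sec:problem} states the postulates and the inference to be avoided. Section~\ref{sec:filters} shows that the closest existing proposals validate that inference. Section~\ref{sec:main} contains the semantics and the main theorems. The longer proofs are given in full in the appendices.

\section{Closure Principles and Side-Effects}\label{sec:problem}

We use the language of \cite{ko}. Fix a countably infinite set $\Prop$ of atoms. The Boolean language $\LB$ and the modal language $\cL$ are given by
\[
\alpha ::= \top \mid p \mid \neg\alpha \mid \alpha\land\alpha \mid \alpha\lor\alpha,
\qquad
\varphi ::= \alpha \mid \neg\varphi \mid \varphi\land\varphi \mid \varphi\lor\varphi \mid \Nec\varphi \mid I\alpha .
\]
We put $\bot:=\neg\top$ and $\varphi\imp\psi:=\neg\varphi\lor\psi$. Empty conjunctions are $\top$ and empty disjunctions are $\bot$. The letters $\alpha,\beta,\gamma,\delta,\theta,\pi$ range over $\LB$. The formula $I\alpha$ says that the agent intends $\alpha$, and $\Nec$ may be read as a priori necessity, knowledge or belief. A \emph{substitution} $\sigma$ uniformly replaces atoms by Boolean formulas, turning $\varphi$ into $\varphi\sigma$.

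Even a hyperintensional logic should ignore some differences of wording.

\begin{definition}[Reformulation]
The relation $\approx$ is the least congruence on $\LB$ that contains all instances of commutativity, associativity and idempotence of $\land$ and $\lor$, both distributive laws, both De Morgan laws, and
\[
\neg\neg\alpha\approx\alpha,\qquad \alpha\land\top\approx\alpha,\qquad \alpha\lor\bot\approx\alpha .
\]
\end{definition}

Apart from the two laws for the constants, these are the laws of Angell's analytic equivalence \cite{angell,fine}. Absorption and excluded middle are not among them, and neither is $\top\lor\alpha\approx\top$.

\begin{definition}[Coherent logic]\label{def:coherent}
Let $\Lambda$ be a set of formulas of $\cL$, or of an extension of $\cL$ by further operators. We call $\Lambda$ a coherent logic if $\bot\notin\Lambda$; $\Lambda$ is closed under modus ponens, necessitation for $\Nec$, and substitution; and $\Lambda$ contains all instances of classical tautologies, of the axiom $\ax{K}$ for $\Nec$, and of the following postulates:
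\[
\begin{array}{ll}
(\ax{Top}) & I\top\\
(\ax{Con}) & I\alpha\imp\neg I\neg\alpha\\
(\ax{Agg}) & (I\alpha\land I\beta)\biimp I(\alpha\land\beta)\\
(\ax{Ref}) & I\alpha\biimp I\beta,\quad\text{whenever }\alpha\approx\beta\\
(\ax{Elim}) & (\Nec\neg\alpha\land I(\alpha\lor\beta))\imp I\beta .
\end{array}
\]
We write $\Delta\vdash_\Lambda\varphi$ if $\bigwedge\Delta_0\imp\varphi\in\Lambda$ for some finite $\Delta_0\subseteq\Delta$.
\end{definition}

The first three postulates are axioms of $\Log$, and the other two are among its theorems (Proposition~\ref{prop:log}). The postulate $\ax{Elim}$ is the traveller's inference. It is a weak form of means--end coherence, since it concerns only alternatives that already occur in an intention.

\begin{definition}[Closure theory]
A closure principle is a formula
\[
(\Nec\gamma_1\land\dots\land\Nec\gamma_m\land I\alpha_1\land\dots\land I\alpha_n)\imp I\beta\qquad(m,n\geq 0).
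\]
The closure theory of $\Lambda$ is the set of closure principles that belong to $\Lambda$.
\end{definition}

By $\ax{Top}$, $\ax{Agg}$ and the normality of $\Nec$, we may always take $m=n=1$. In \cite{ko} a logic is said to suffer from the problem of side-effects if it closes intention under logical entailment, necessary entailment, logical equivalence or necessary equivalence. We call a logic \emph{hyperintensional} if it does none of these. The following case shows that more must be asked.

\begin{example}[Intending whether or not]\label{ex:dentist}
A patient is resolved to have her tooth filled ($p$) whether or not it hurts ($q$). She intends to have it filled if it hurts, and she intends to have it filled if it does not. She knows that the filling will hurt. She does not intend to be in pain.
\end{example}

To intend something whether or not $q$ is the standard way of treating $q$ as a side-effect. So the instance $\ax{F}_1(p,q)$ of the following principle should not be valid:\footnote{We render conditional intentions by a material conditional within the scope of $I$, as $\cL$ has no other conditional.}
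\[
\ax{F}_1(\alpha,\beta):\qquad \bigl(\Nec(\alpha\imp\beta)\land I(\beta\imp\alpha)\land I(\neg\beta\imp\alpha)\bigr)\imp I\beta .
\]

\begin{definition}[Side-effect-free logic]
A coherent logic is side-effect-free if it does not contain $\ax{F}_1(p,q)$, where $p$ and $q$ are distinct atoms.
\end{definition}

The definition rejects only one formula. Theorem~\ref{thm:test} will justify the name, by showing that this rejection settles a whole class of cases. One of them is a variant of Bratman's bombers \cite{bratman}.

\begin{example}[Two bombers]\label{ex:bombers}
Two pilots know that bombing ($b$) will destroy a factory ($d$), kill civilians ($c$) and end the war ($e$), and that none of this will happen otherwise. Both intend to end the war, and to pay reparations ($r$) if civilians die. The strategic bomber can end the war only by means of destroying the factory. The terror bomber can end it only by means of killing the civilians. Only the second is committed to intending the deaths.
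\end{example}

\section{Formalizing Decision Problems as Filters}\label{sec:filters}

The closest existing proposals start from a non-empty set of worlds in which the agent's intentions are fulfilled, her \emph{conative alternatives}. She intends $\alpha$ if $\alpha$ holds in all of them and also passes a filter supplied by her decision problem.

For Beddor and Goldstein \cite{beddor} the decision problem is a partition of the worlds. On their first proposal, $\alpha$ passes if its truth set is a union of cells. On their second, it passes if this is so for each of its atoms. Khaitovich and \"Ozg\"un \cite{ko} replace partitions by the elements of a join-semilattice. Their models have a serial relation $R$ giving the conative alternatives, a problem $f(w)$ at each world $w$, and an upward closed set $\mathit{sol}(p)$ of problems for each atom. By their Lemma~2, their truth condition amounts to
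\begin{equation}\label{eq:ko}
w\models I\alpha\quad\text{iff}\quad \alpha\text{ holds throughout }R(w)\text{ and }f(w)\in\mathit{sol}(p)\text{ for every atom }p\text{ of }\alpha .
\end{equation}
The operator $\Nec$ is the global modality. Their Theorem~2 states that $\Log$ is sound and strongly complete for these models.

All three proposals misdescribe Example~\ref{ex:dentist}. The conative alternatives satisfy $p$, and hence $q$. Also, $q$ passes each filter, because it is an atom of the intended formula $\neg q\imp p$ and has the same truth set as that formula. Likewise, clause \eqref{eq:ko} makes the strategic bomber intend the deaths, since his intention to pay reparations mentions them. A filter that separates positive from negative occurrences would not cure Example~\ref{ex:dentist} either.

\begin{proposition}\label{prop:filter}
No side-effect-free coherent logic contains
\[
I\bigl((q\imp p)\land(\neg q\imp p)\bigr)\imp I\bigl((\neg q\land p)\lor(q\land p)\bigr).
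\]
\end{proposition}
\begin{proof}
Suppose a coherent logic contains this formula, and assume the antecedent of $\ax{F}_1(p,q)$. By $\ax{Agg}$ we get $I((\neg q\land p)\lor(q\land p))$. From $\Nec(p\imp q)$ we get $\Nec\neg(\neg q\land p)$. Then $\ax{Elim}$ yields $I(q\land p)$, and $\ax{Agg}$ yields $Iq$.
\end{proof}

The two Boolean formulas in Proposition~\ref{prop:filter} are classically equivalent, and they contain the same atoms with the same polarities. Hence no truth condition for $I$ that depends only on these features yields a side-effect-free coherent logic. The conative alternatives themselves have to be refined.

\section{The Logics of Coherent Intention}\label{sec:main}

We replace conative alternatives by partial plans. The patient of Example~\ref{ex:dentist} has a plan that settles $p$ and is silent on $q$, although $q$ holds wherever the plan is carried out. We will show that every coherent logic can be analysed in these terms, whatever semantics it was designed for.

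\subsection{Formalizing intentions as partial plans}

A \emph{literal} is an atom or a negated atom, and $\bar m$ is the complement of the literal $m$. A set of literals is \emph{consistent} if it contains no complementary pair. A \emph{valuation} is a maximal consistent set of literals. Each $\alpha$ has a negation normal form, built from literals, $\top$ and $\bot$ by $\land$ and $\lor$, which is obtained by the De Morgan and double negation laws. Let $\Lit(\alpha)$ be the set of literals in it. A set $s$ of literals \emph{verifies} $\alpha$, written $s\Vdash\alpha$, if the negation normal form comes out true when exactly the literals in $s$ are counted as true. For a substitution $\sigma$ and a set $t$ of literals, put
\[
t^\sigma=\{m : m\text{ is a literal and }t\Vdash m\sigma\}.
\]

\begin{lemma}\label{lem:basic}
Let $s$ and $t$ be sets of literals.
\begin{enumerate}
\item If $s\Vdash\alpha$ and $s\cap\Lit(\alpha)\subseteq t$, then $t\Vdash\alpha$.
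\item For valuations, $\Vdash$ is classical truth. A consistent set verifies at most one of $\alpha$ and $\neg\alpha$, and exactly one if it contains $p$ or $\neg p$ for every atom $p$ of $\alpha$.
\item $t\Vdash\alpha\sigma$ iff $t^\sigma\Vdash\alpha$. Moreover, $\Lit(\alpha\sigma)=\bigcup_{m\in\Lit(\alpha)}\Lit(m\sigma)$.
\item If $\alpha\approx\beta$, then $\Lit(\alpha)=\Lit(\beta)$, and $\alpha$ and $\beta$ have the same verifiers.
\end{enumerate}
\end{lemma}
\begin{proof}
Items 1--3 follow by induction on the negation normal form of $\alpha$. For item 4, the two sides of each generating law have the same literals and verifiers, and so do their negations. This property is preserved by $\neg$, $\land$ and $\lor$.
\end{proof}

We use Lemma~\ref{lem:basic} without further mention.

\begin{definition}[State]
A state is a triple $(S,T,\Pi)$, where $S$ is a set of valuations, $T$ is a set of literals, and $\Pi$ is a non-empty family of sets of literals, each included in some member of $S$. The members of $\Pi$ are called plans. At this state,
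\[
\begin{array}{lll}
\Nec\gamma\text{ is true} & \text{iff} & v\Vdash\gamma\text{ for all }v\in S,\\
I\alpha\text{ is true} & \text{iff} & \Lit(\alpha)\subseteq T\text{ and }s\Vdash\alpha\text{ for all }s\in\Pi .
\end{array}
\]
Boolean combinations of formulas of these two forms are called flat, and are evaluated classically.
\end{definition}

Here $S$ represents what is possible, $T$ the outcomes that figure in the agent's decision problem, and $\Pi$ the ways in which she would count as having succeeded. We abbreviate $I(\top\lor\alpha)$ by $A\alpha$, read as ``$\alpha$ is on the agenda''. This formula is true iff $\Lit(\alpha)\subseteq T$.

\begin{definition}[Types and levels]
Every state has type $0$ and level $0$. In addition, $(S,T,\Pi)$ has
\begin{itemize}
\item type $1$ if $T$ is closed under complements, and type $2$ if $T$ contains all literals;
\item level $1$ if each plan contains $p$ or $\neg p$ whenever $p,\neg p\in T$;
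\item level $2$ if for each plan $s$ there is $u\in S$ with $u\cap T\subseteq s$;
\item level $3$ if $\Pi\subseteq S$.
\end{itemize}
A $(j,k)$-state is a state that has type $j$ and level $k$.
\end{definition}

A state of a given type or level also has all lower ones. The type measures how much is automatically on the agenda. The level measures how much a plan is required to settle.

\subsection{Models, axioms and completeness}\label{sec:comp}

Table~\ref{tbl:ax} lists an axiom for each type and level, all of them closure principles. We let $\ax{N}_0$ and $\ax{F}_0$ be $I\top$. The axiom $\ax{N}_1$ says that an outcome is on the agenda together with its negation. Over the postulates, $\ax{N}_2$ is equivalent to unrestricted weakening, $I\alpha\imp I(\alpha\lor\beta)$. The axioms $\ax{F}_1$--$\ax{F}_3$ turn foresight into intention under increasingly liberal conditions.

\begin{table}[ht]
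\centering
\begin{tabular}{ll@{\qquad}ll}
\toprule
\textbf{Label} & \textbf{Axiom} & \textbf{Label} & \textbf{Axiom}\\
\midrule
$(\ax{N}_1)$ & $A\alpha\imp A\neg\alpha$ & $(\ax{F}_1)$ & $(\Nec(\alpha\imp\beta)\land I(\beta\imp\alpha)\land I(\neg\beta\imp\alpha))\imp I\beta$\\
$(\ax{N}_2)$ & $A\alpha$ & $(\ax{F}_2)$ & $(\Nec\beta\land A\beta)\imp I\beta$\\
 & & $(\ax{F}_3)$ & $(\Nec(\alpha\imp\beta)\land I\alpha\land A\beta)\imp I\beta$\\
\bottomrule
\end{tabular}
\caption{The system $\Log_{jk}$ in the language $\cL$ consists of classical logic, $\ax{S5}$ for $\Nec$, the five postulates, and the schemes $\ax{N}_j$ and $\ax{F}_k$.}\label{tbl:ax}
\end{table}

\begin{lemma}\label{lem:sound}
The five postulates, $\ax{N}_j$ and $\ax{F}_k$ are true at every $(j,k)$-state. Moreover, $\ax{F}_3$ is true at every $(1,1)$-state.
\end{lemma}
\begin{proof}
The cases of $\ax{Top}$, $\ax{Agg}$, $\ax{Ref}$, $\ax{N}_1$ and $\ax{N}_2$ are immediate. $\ax{Con}$ holds because plans exist and are consistent. If $\Nec\neg\alpha$ is true, no plan verifies $\alpha$, and $\ax{Elim}$ follows.

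For $\ax{F}_1$ at level $1$, and for $\ax{F}_3$ at a $(1,1)$-state, assume the antecedent and let $s\subseteq v\in S$ with $s$ a plan. In both cases $s\Vdash\alpha$, so $v\Vdash\beta$ and $s\nVdash\neg\beta$. In both cases $T$ contains each atom of $\beta$ and its negation, so $s$ verifies $\beta$ or $\neg\beta$. Hence $I\beta$ is true.

For $\ax{F}_2$ at level $2$, assume the antecedent, let $s$ be a plan, and take $u\in S$ with $u\cap T\subseteq s$. Then $u\Vdash\beta$ and $u\cap\Lit(\beta)\subseteq s$, so $s\Vdash\beta$. Finally, $\ax{F}_3$ holds at level $3$ because plans are members of $S$.
\end{proof}

The converse is the basis of all that follows. It is proved in Appendix~\ref{app:rep}, as is Theorem~\ref{thm:comp}.

\begin{lemma}[Representation]\label{lem:rep}
Let $\Lambda$ be a coherent logic that contains all instances of $\ax{N}_j$ and $\ax{F}_k$. For every maximal $\Lambda$-consistent set $\Gamma$ there is a $(j,k)$-state at which exactly the flat formulas in $\Gamma$ are true. Hence $\Lambda$ contains every flat formula that is true at all $(j,k)$-states.
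\end{lemma}

\begin{definition}[Plan model]
A $(j,k)$-model is a tuple $(W,\val,T,\Pi)$, where $W\neq\emptyset$, $\val$ assigns a valuation to each world, and $(\val[W],T(w),\Pi(w))$ is a $(j,k)$-state for each $w\in W$. An atom is true at $w$ iff it belongs to $\val(w)$. The connectives are classical, $\Nec$ is the global modality, and $I\alpha$ is true at $w$ iff it is true at the state of $w$.
\end{definition}

\begin{theorem}\label{thm:comp}
For $j\leq2$ and $k\leq3$, $\Log_{jk}$ is sound and strongly complete with respect to $(j,k)$-models.
\end{theorem}

In particular, each $\Log_{jk}$ is consistent. Being given by schemes, it is a coherent logic.

\begin{proposition}\label{prop:log}
$\Log=\Log_{13}$.
\end{proposition}
\begin{proof}
Given a model of \cite{ko}, let $T(w)=\{p,\neg p: f(w)\in\mathit{sol}(p)\}$ and $\Pi(w)=\val[R(w)]$. Given a $(1,3)$-model, let the problems be the subsets of $\Prop$ under union, and put $\mathit{sol}(p)=\{Q:p\in Q\}$, $f(w)=T(w)\cap\Prop$ and $R(w)=\{u:\val(u)\in\Pi(w)\}$. By \eqref{eq:ko} both translations preserve truth. Now apply the two completeness theorems.
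\end{proof}

\subsection{The classification}

Let $\C_{jk}$ be the set of closure principles true at all $(j,k)$-states. It is the closure theory of $\Log_{jk}$. One inclusion is Lemma~\ref{lem:rep}. The other follows from soundness, since a state gives a model with $W=S$ and constant $T$ and $\Pi$.

The next lemma says that any closure principle outside $\C_{jk}$, however complicated, already yields one of the next axioms in Table~\ref{tbl:ax}. It is proved in Appendix~\ref{app:step}.

\begin{lemma}\label{lem:step}
Suppose a coherent logic $\Lambda$ contains a closure principle that is false at some $(j,k)$-state. Then either $j<2$ and $\Lambda$ contains all instances of $\ax{N}_{j+1}$, or $k<3$ and $\Lambda$ contains all instances of $\ax{F}_{k+1}$.
\end{lemma}

\begin{theorem}[Classification]\label{thm:eight}
The closure theories of coherent logics are exactly the following eight. Among them, $\C_{jk}\subseteq\C_{j'k'}$ iff $j\leq j'$ and $k\leq k'$.
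\[
\begin{array}{ccccccc}
\C_{20} & & & \subset & & & \C_{23}\\
\cup & & & & & & \cup\\
\C_{10} & & & \subset & & & \C_{13}\\
\cup & & & & & & \cup\\
\C_{00} & \subset & \C_{01} & \subset & \C_{02} & \subset & \C_{03}
\end{array}
\]
\end{theorem}
\begin{proof}
Let $\Lambda$ be coherent, and let $j$ and $k$ be greatest such that $\Lambda$ contains all instances of $\ax{N}_j$ and of $\ax{F}_k$. By Lemma~\ref{lem:rep}, $\C_{jk}\subseteq\Lambda$. By Lemma~\ref{lem:step} and the choice of $j$ and $k$, $\Lambda$ contains no other closure principle. If $j,k\geq1$, then $\ax{F}_3$ is true at all $(j,k)$-states by Lemma~\ref{lem:sound}, so $k=3$. Thus $(j,k)$ is one of the eight displayed pairs. Each is realized by $\Log_{jk}$.

Raising $j$ or $k$ shrinks the class of states, which gives the inclusions. To see that there are no others, take valuations $v\supseteq\{p,q\}$ and $u\supseteq\{\neg p,\neg q\}$, and instantiate the axioms by $\alpha=p$ and $\beta=q$:
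\[
\begin{array}{lllll}
S & T & \Pi & \text{type and level} & \text{false axioms}\\ \hline
\{v\} & \{p\} & \{v\} & (0,3) & \ax{N}_1\\
\{v\} & \emptyset & \{v\} & (1,3) & \ax{N}_2\\
\{v\} & \text{all literals} & \{\{p\}\} & (2,0) & \ax{F}_1,\ax{F}_2,\ax{F}_3\\
\{v\} & \{p,q\} & \{\{p\}\} & (0,1) & \ax{F}_2,\ax{F}_3\\
\{v,u\} & \{p,q\} & \{\{p\}\} & (0,2) & \ax{F}_3
\end{array}
\]
So, for each of the eight pairs $(j',k')$, the theory $\C_{j'k'}$ omits an instance of $\ax{N}_j$ whenever $j>j'$, and an instance of $\ax{F}_k$ whenever $k>k'$.
\end{proof}

\begin{corollary}\label{cor:max}
A coherent logic is hyperintensional iff its closure theory is not $\C_{23}$. It is side-effect-free iff its closure theory is $\C_{00}$, $\C_{10}$ or $\C_{20}$.
\end{corollary}
\begin{proof}
The theory $\C_{23}$ contains $(\Nec(\alpha\imp\beta)\land I\alpha)\imp I\beta$. Conversely, each of the four kinds of closure derives $I(q\lor\neg q)$ from $I\top$. This formula is false at the second and third states above, so it lies in neither $\C_{13}$ nor $\C_{20}$. For the second claim, $\ax{F}_1(p,q)$ is true at all states of level $1$ and false at the third state.
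\end{proof}

Thus the closure theory of $\Log$ is maximal for the purpose set in \cite{ko}: a coherent extension with any further closure principle is no longer hyperintensional. It is also the only maximal hyperintensional theory that rejects unrestricted weakening. If we keep its treatment of the agenda, accepting $\ax{N}_1$ and rejecting $\ax{N}_2$, and also respect Example~\ref{ex:dentist}, then exactly one theory remains, namely $\C_{10}$.

\subsection{Means, side-effects and the test of failure}\label{sec:test}

The bombers of Example~\ref{ex:bombers} agree in their ends and in what they take to be possible. They differ over what is a means to what, and this must enter as a premise.

\begin{definition}[Means--end links]
A link is a pair $(m,\beta)$ of a literal and a Boolean formula, read as ``$m$ can be brought about only by means of $\beta$''. For a set $M$ of links, put
\[
\mathit{Inst}(M)=\{\,I(\delta\lor m)\imp I(\delta\lor\beta) : (m,\beta)\in M,\ \delta\in\LB\,\}.
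\]
A set $s$ of literals is $M$-supported if $s\Vdash\beta$ whenever $(m,\beta)\in M$ and $m\in s$.
\end{definition}

The case $\delta=\bot$ is the instrumental principle $I m\imp I\beta$. The general case applies it also to an end that is one of several intended alternatives. Unions of $M$-supported sets are $M$-supported, so every set $t$ of literals has a largest $M$-supported subset, which we call $\core_M(t)$.

\begin{definition}[Test of failure]
A literal $\ell$ passes the test of failure for $(\gamma,\alpha,M)$ if
\[
\core_M(v\setminus\{\ell\})\nVdash\alpha\quad\text{for every valuation }v\Vdash\gamma .
\]
\end{definition}

That is, in each situation compatible with the agent's knowledge $\gamma$, we withdraw $\ell$ and everything that thereby loses its means, and ask whether what remains still secures her end $\alpha$. For instance, a finite acyclic system of structural equations $p:=\theta_p$ gives the links $(p,\theta_p)$ and $(\neg p,\neg\theta_p)$. If $v$ is a solution containing $\ell$, the core is obtained by making the atom of $\ell$ undefined and recomputing its descendants with the strong Kleene tables.

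\begin{theorem}[Uniqueness of the verdict]\label{thm:test}
A coherent logic $\Lambda$ is side-effect-free if and only if, for all $\gamma,\alpha\in\LB$, all sets $M$ of links and all literals $\ell$,
\[
\{\Nec\gamma,I\alpha\}\cup\mathit{Inst}(M)\vdash_\Lambda I\ell
\quad\Longleftrightarrow\quad
\ell\text{ passes the test of failure for }(\gamma,\alpha,M).
\]
The implication from right to left in the display holds in every coherent logic.
\end{theorem}

The proof is in Appendix~\ref{app:test}. For literals, the theorem leaves no room between under- and overgeneration. A logic that ever derives less than the test is not coherent. A coherent logic that ever derives more makes the patient of Example~\ref{ex:dentist} intend her pain.

In Example~\ref{ex:bombers}, $\gamma$ is $(b\biimp d)\land(b\biimp c)\land(b\biimp e)$ and $\alpha$ is $e\land(c\imp r)$. Both pilots have the links $(d,b)$ and $(c,b)$. The strategic bomber also has $(e,d)$, and the terror bomber has $(e,c)$. For the first, withdrawing $d$ or $b$ removes $e$, so he must intend both. But if $v$ makes all atoms true, then $v\setminus\{c\}$ is supported and verifies $\alpha$, so he need not intend $c$. For the second, withdrawing $c$ removes $e$, so he must intend $c$.

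One might hope to gain further principles by guarding them with a richer condition than $\Nec\gamma$, for example one about time, probability or the agent's control. Call a formula $\chi$ \emph{intensional in} $\Lambda$ if $\chi\imp\chi\sigma\in\Lambda$ whenever $\sigma$ sends each atom to a formula classically equivalent to it. This covers every formula built from atoms by the connectives, $\Nec$, and other operators that allow replacement of provable equivalents.

\begin{theorem}[Intensional guards]\label{thm:guard}
Let $\Lambda$ be coherent, let $\chi$ be intensional in $\Lambda$, and suppose $(\chi\land I\alpha)\imp I\beta\in\Lambda$. Then at least one of the following holds.
\begin{enumerate}
\item For some $\gamma$, we have $\chi\imp\Nec\gamma\in\Lambda$ and $(\Nec\gamma\land I\alpha)\imp I\beta\in\C_{20}$.
\item For some $\pi$, the formula $\chi\land\neg\Nec\neg\pi$ is $\Lambda$-consistent and $\chi\imp\ax{F}_1(\pi,\delta)\in\Lambda$ for every $\delta$.
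\end{enumerate}
\end{theorem}

The proof is also in Appendix~\ref{app:test}. In the first case the guard contributes only a necessity. In the second, there is a possible end $\pi$ such that, under the guard, intending $\pi$ whether or not a foreseen effect occurs commits the agent to that effect, whatever it is. Links are not subject to this theorem, because they are premises about particular outcomes and are not closed under substitution.

\section{Conclusions and Future Work}

For coherent logics, the question of which closure principles govern intention has eight possible answers. Rejecting closure under equivalence removes one, and allowing agents to act whether or not a side-effect occurs removes four more. The remaining three differ only in their agenda axioms, and their verdicts on literals are all given by the test of failure. The proofs do not depend on reading $I$ as intention, so the classification also applies to any logic of belief, desire or obligation that meets Definition~\ref{def:coherent}.

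The results have limits that suggest further work. First, we have classified closure theories, and logics with the same closure theory may differ on other principles, such as those leading from intention to belief. Second, the proofs rely on agglomeration, which is disputed, and on the constant $\top$. Third, the postulates have consequences that a still finer theory might reject. They yield $(I\alpha\land I(\beta\lor\delta))\imp I(\alpha\lor\delta)$. They also yield $(\Nec q\land I(q\lor\neg q))\imp Iq$, so that $I(q\lor\neg q)$ has to be read as an intention to settle whether $q$. We do not know how much of the classification survives a weakening of $\ax{Ref}$. Finally, it would be useful to identify the causal models on which the test of failure agrees with the utility-based definitions of \cite{hkw,ward}.

\appendix

\section{Proofs from Section \ref{sec:comp}}\label{app:rep}

Fix a coherent logic $\Lambda$ and a maximal $\Lambda$-consistent set $\Gamma$. A \emph{clause} is a finite set of literals. A clause $C$ is \emph{intended} if $I\bigvee C\in\Gamma$. Define
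\begin{align*}
S&=\{v : v\text{ is a valuation and }v\Vdash\gamma\text{ whenever }\Nec\gamma\in\Gamma\},\\
T&=\{m : m\text{ is a literal and }Am\in\Gamma\},\\
\Pi&=\{s : s\subseteq v\text{ for some }v\in S,\text{ and }s\text{ meets every intended clause}\}.
\end{align*}
By propositional compactness and the normality of $\Nec$, we have $\Nec\gamma\in\Gamma$ iff every $v\in S$ verifies $\gamma$.

\begin{lemma}\label{lem:agenda}
\begin{enumerate}
\item $A\alpha\in\Gamma$ iff $\Lit(\alpha)\subseteq T$.
\item If $I\alpha\in\Gamma$, then $\Lit(\alpha)\subseteq T$.
\item If $I\alpha\in\Gamma$ and $\Lit(\beta)\subseteq T$, then $I(\alpha\lor\beta)\in\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\alpha\lor\beta\approx(\alpha\lor\beta)\land(\alpha\lor\beta)\approx\alpha\lor\beta\lor(\alpha\land\beta)$. Hence
\[
\top\lor(\alpha\land\beta)\approx(\top\lor\alpha)\land(\top\lor\beta)\approx\top\lor\alpha\lor\beta\lor(\alpha\land\beta)\approx\top\lor(\alpha\lor\beta).
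\]
By $\ax{Ref}$ and $\ax{Agg}$, both $A(\alpha\land\beta)$ and $A(\alpha\lor\beta)$ are therefore equivalent to $A\alpha\land A\beta$. Also $A\top,A\bot\in\Gamma$, by $\ax{Ref}$ and $\ax{Top}$. Item 1 follows by induction on negation normal forms.

Next, $\alpha\land(\top\lor\beta)\approx\alpha\lor(\alpha\land\beta)\approx\alpha\land(\alpha\lor\beta)$. With $\ax{Agg}$ and item 1, this gives item 3. For $\beta=\alpha$ it shows that $\alpha\approx\alpha\land(\top\lor\alpha)$, which gives item 2.
\end{proof}

\begin{lemma}[Existence]\label{lem:exist}
If a clause $C\subseteq T$ is not intended, then some $s\in\Pi$ is disjoint from $C$.
\end{lemma}
\begin{proof}
If some $v\in S$ meets $D\setminus C$ for every intended $D$, take $s=v\setminus C$. Suppose there is no such $v$. By compactness there are intended clauses $D_1,\dots,D_n$ such that $\Nec\neg\theta\in\Gamma$, where $\theta=\bigwedge_i\bigvee(D_i\setminus C)$.

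We claim that $I(\theta\lor\bigvee C)\in\Gamma$. For $n=0$ this is Lemma~\ref{lem:agenda}(1). For $n\geq1$ we have $\theta\lor\bigvee C\approx\bigwedge_i(\bigvee D_i\lor\bigvee C)$, and we apply Lemma~\ref{lem:agenda}(3), $\ax{Agg}$ and $\ax{Ref}$. Now $\ax{Elim}$ gives $I\bigvee C\in\Gamma$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
By $\ax{Top}$ and $\ax{Con}$, the empty clause is not intended. So $\Pi\neq\emptyset$ by Lemma~\ref{lem:exist}, and $(S,T,\Pi)$ is a state.

By distributivity, each $\alpha$ is $\approx$-equivalent to a conjunction of formulas of the forms $\bigvee C$ and $\top\lor\bigvee C$, with $C\subseteq\Lit(\alpha)$. Call the sets $C$ in conjuncts of the first form the \emph{clauses of} $\alpha$. A set of literals verifies $\alpha$ iff it meets every clause of $\alpha$. By Lemma~\ref{lem:agenda} and $\ax{Agg}$, $I\alpha\in\Gamma$ iff $\Lit(\alpha)\subseteq T$ and every clause of $\alpha$ is intended. By Lemma~\ref{lem:exist}, a clause included in $T$ is intended iff every plan meets it. Hence $I\alpha\in\Gamma$ iff $I\alpha$ is true at $(S,T,\Pi)$. The same then holds for all flat formulas.

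The axiom $\ax{N}_j$ gives this state type $j$. It remains to secure level $k$.

\smallskip\noindent
Case $k=1$. Let $p,\neg p\in T$ and $\beta=p\lor\neg p$. The antecedent of $\ax{F}_1(\top,\beta)$ is equivalent to $\Nec\beta\land A\neg\beta\land A\beta$, which is in $\Gamma$. So $\{p,\neg p\}$ is intended, and every plan meets it.

\smallskip\noindent
Case $k=2$. Let $s\in\Pi$, and suppose every $u\in S$ meets $T\setminus s$. By compactness, $\Nec\bigvee C\in\Gamma$ for some clause $C\subseteq T\setminus s$. By $\ax{F}_2$, $C$ is intended. But $s$ does not meet $C$, a contradiction.

\smallskip\noindent
Case $k=3$. We replace $\Pi$ by $\Pi\cap S$. The argument above goes through provided Lemma~\ref{lem:exist} holds for this smaller family. Suppose no member of $\Pi\cap S$ is disjoint from the clause $C\subseteq T$. By compactness, $\Nec(\theta\imp\bigvee C)\in\Gamma$, where $\theta=\bigwedge_i\bigvee D_i$ for finitely many intended $D_i$. Since $I\theta\in\Gamma$, $\ax{F}_3$ shows that $C$ is intended, as required.

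\smallskip
Finally, a flat formula true at all $(j,k)$-states belongs to every maximal $\Lambda$-consistent set, and hence to $\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Soundness follows from Lemma~\ref{lem:sound}. For completeness, extend a given $\Log_{jk}$-consistent set to a maximal one, $\Gamma_0$. Let $W$ consist of the maximal consistent sets that include $\{\varphi:\Nec\varphi\in\Gamma_0\}$, and let $\val(\Gamma)$ be the set of literals in $\Gamma$. By $\ax{S5}$, $\Gamma_0\in W$, and all members of $W$ contain the same formulas of the form $\Nec\varphi$. So they determine the same set $S$.

Clearly $\val[W]\subseteq S$. Conversely, let $v\in S$. The set $\{\varphi:\Nec\varphi\in\Gamma_0\}\cup v$ is consistent, since otherwise $\Nec\neg\bigwedge v_0\in\Gamma_0$ for some finite $v_0\subseteq v$. Hence $\val[W]=S$.

Assign to each $\Gamma\in W$ the $(j,k)$-state constructed above. In the resulting model, $\varphi$ is true at $\Gamma$ iff $\varphi\in\Gamma$, by induction on $\varphi$. The case of $I$ is Lemma~\ref{lem:rep}, and the other cases are those of $\ax{S5}$.
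\end{proof}

\section{Proof of Lemma \ref{lem:step}}\label{app:step}

The proof refines the familiar argument for the Post completeness of classical logic, in which a countermodel is turned into a substitution. Let $\rho=(\Nec\gamma\land I\alpha)\imp I\beta$ belong to $\Lambda$ and be false at the $(j,k)$-state $(S,T,\Pi)$. Then $\Lit(\alpha)\subseteq T$, every plan verifies $\alpha$, and every member of $S$ verifies $\gamma$.

We have $\rho\sigma\in\Lambda$ for every substitution $\sigma$. So, by Lemma~\ref{lem:rep} for type $0$ and level $0$, a flat formula $\psi$ is in $\Lambda$ whenever $\rho\sigma\imp\psi$ is true at all states. We specify $\sigma$ by sending each literal $m$ of a valuation $v$ to a formula $\theta_m$. This means that $p\sigma=\theta_p$ if $p\in v$, and $p\sigma=\neg\theta_{\neg p}$ if $\neg p\in v$. Thus $m\sigma\approx\theta_m$ and $\bar m\sigma\approx\neg\theta_m$ for all $m\in v$.

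\subsection*{Case I: some $\ell\in\Lit(\beta)$ is not in $T$}

Then $j<2$. Choose $v\in S$ that includes a plan, so that $v\Vdash\gamma\land\alpha$. If $\ell\in v$, send $\ell$ to $\top\lor q$. Otherwise send $\bar\ell$ to $\top\lor\neg q$. Send all other members of $v$ to $\top$. For every set $t$ of literals we have $v\subseteq t^\sigma$, so $t$ verifies $\gamma\sigma$ and $\alpha\sigma$.

Moreover, $\Lit(\ell\sigma)=\{q\}$ and $\Lit(\bar\ell\sigma)=\{\neg q\}$, while $\Lit(m\sigma)=\emptyset$ for all other literals $m$. Hence $q\in\Lit(\beta\sigma)$. Since $\ell\notin\Lit(\alpha)$, we also have $\Lit(\alpha\sigma)\subseteq\{\neg q\}$. So $\rho\sigma\imp(A\neg q\imp Aq)$ is true at all states. Substitution and $\ax{Ref}$ now give $\ax{N}_1$.

If $j=1$, then also $\bar\ell\notin T$, so $\Lit(\alpha\sigma)=\emptyset$. Then $\rho\sigma\imp Aq$ is true at all states, which gives $\ax{N}_2$.

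\subsection*{Case II: $\Lit(\beta)\subseteq T$}

Then some plan $s$ does not verify $\beta$. Fix $v\in S$ with $s\subseteq v$.

Suppose first that $k=3$, so that $s=v$. Send every member of $v$ to $\top$. Then $t^\sigma=v$ for all $t$, and $\Lit(\alpha\sigma)=\emptyset$. So $\rho\sigma$ is false at every state, and $\neg\rho\sigma\in\Lambda$. This contradicts the consistency of $\Lambda$. Hence $k<3$.

Let $\psi$ be the instance of $\ax{F}_{k+1}$ with $p$ and $q$ in place of the schematic letters $\alpha$ and $\beta$. We will choose $\sigma$ so that the following hold at every state $(S',T',\Pi')$ at which the antecedent of $\psi$ is true:
\begin{itemize}
\item[(a)] $t^\sigma\in S$ for all $t\in S'$;
\item[(b)] $\Lit(\alpha\sigma)\subseteq T'$, and $s\subseteq t^\sigma$ for all $t\in\Pi'$;
\item[(c)] $t^\sigma\cap T\subseteq s$ for all $t\in\Pi'$ with $q\notin t$.
\end{itemize}
This suffices. By (a) and (b), $\Nec\gamma\sigma$ and $I\alpha\sigma$ are true at such a state. If $\rho\sigma$ is true there too, then $t^\sigma\Vdash\beta$ for all $t\in\Pi'$. Since $\Lit(\beta)\subseteq T$ and $s\nVdash\beta$, condition (c) shows that every $t\in\Pi'$ contains $q$. The antecedent of $\psi$ guarantees $q\in T'$, so $Iq$ is true. Thus $\rho\sigma\imp\psi$ is true at all states, and $\Lambda$ contains $\psi$ and its substitution instances.

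\smallskip\noindent
Subcase $k=0$. The antecedent is $\Nec(p\imp q)\land I(q\imp p)\land I(\neg q\imp p)$. For $m\in v$ put
\begin{equation}\label{eq:sub}
\theta_m=\begin{cases}\top & \text{if }m\in s,\\ q\lor\neg q & \text{otherwise.}\end{cases}
\end{equation}
For every valuation $t$ we have $t^\sigma=v$, which gives (a). The antecedent gives $q,\neg q\in T'$, and (b) follows. Each $t\in\Pi'$ is consistent and verifies $\neg q\lor p$ and $q\lor p$, so it contains $p$. As it lies within a valuation that verifies $p\imp q$, it does not contain $\neg q$. If it does not contain $q$ either, then $t^\sigma=s$. This gives (c).

\smallskip\noindent
Subcase $k=1$. The antecedent is $\Nec q\land Aq$. For $m\in v$ put
\[
\theta_m=\begin{cases}q & \text{if }m\in T\setminus s,\\ \top & \text{otherwise.}\end{cases}
\]
If $\theta_m=q$, then $s$ contains neither $m$ nor $\bar m$, so $\bar m\notin T$ by the condition for level $1$. Hence $n\sigma\approx\bot$ for all $n\in T\setminus v$. For $n\in T\cap v$ we have $n\sigma\approx\top$ if $n\in s$, and $n\sigma\approx q$ otherwise. This gives (c), and shows that $\Lit(\alpha\sigma)\subseteq\{q\}\subseteq T'$. All members of $s$ are sent to $\top$, so (b) holds. Each $t\in S'$ contains $q$, so $t^\sigma=v$, which gives (a).

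\smallskip\noindent
Subcase $k=2$. The antecedent is $\Nec(p\imp q)\land Ip\land Aq$. Choose $u\in S$ with $u\cap T\subseteq s$. For $m\in v$ put
\[
\theta_m=\begin{cases}\top & \text{if }m\in u,\\ p & \text{if }m\in s\setminus u,\\ p\land q & \text{otherwise.}\end{cases}
\]
Let $t\in S'$. If $p\in t$, then $q\in t$ and $t^\sigma=v$. If $\neg p\in t$, then $t^\sigma=u$. This gives (a).

If $n\in T\setminus v$, then $n\notin s$, so $n\notin u$. Thus $\bar n\in v\cap u$ and $n\sigma\approx\bot$. It follows that $\Lit(\alpha\sigma)\subseteq\{p,q\}\subseteq T'$. Every $t\in\Pi'$ contains $p$, so $s\subseteq t^\sigma$, and (b) holds.

For (c), let $q\notin t$ and $n\in t^\sigma\cap T$. By the previous paragraph $n\in v$, and $\theta_n$ is not $p\land q$. So $n\in u\cup s$. Since $u\cap T\subseteq s$, we get $n\in s$. \qed

\section{Proofs from Section \ref{sec:test}}\label{app:test}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
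Write $\Delta=\{\Nec\gamma,I\alpha\}\cup\mathit{Inst}(M)$.

\smallskip\noindent
\emph{In every coherent logic, passing the test implies derivability.} Suppose $\ell$ passes the test. Let $\Gamma\supseteq\Delta$ be maximal $\Lambda$-consistent, and let $(S,T,\Pi)$ be the state defined at the start of Appendix~\ref{app:rep}. We show that $I\ell\in\Gamma$.

Clauses are finite, so the intersection of a non-empty chain in $\Pi$ belongs to $\Pi$. By Zorn's lemma, every plan includes a minimal plan. Let $s$ be a minimal plan. For each $m\in s$, minimality gives an intended clause $C_m$ with $C_m\cap s=\{m\}$. In particular $s\subseteq T$, by Lemma~\ref{lem:agenda}(2).

Let $(m,\beta)\in M$ with $m\in s$, and put $\delta=\bigvee(C_m\setminus\{m\})$. Then $I(\delta\lor m)\in\Gamma$, so $I(\delta\lor\beta)\in\Gamma$, so $s\Vdash\delta\lor\beta$. Since $s\nVdash\delta$, we get $s\Vdash\beta$. Thus $s$ is $M$-supported.

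Also $s\Vdash\alpha$, and $s\subseteq v$ for some valuation $v\Vdash\gamma$. If $\ell\notin s$, then $s\subseteq\core_M(v\setminus\{\ell\})$, so the core verifies $\alpha$, contrary to assumption. Hence $\ell$ belongs to $T$ and to every minimal plan, and so to every plan. Therefore $I\ell\in\Gamma$.

\smallskip\noindent
\emph{In a side-effect-free logic, derivability implies passing the test.} Suppose that $v\Vdash\gamma$ and that $s=\core_M(v\setminus\{\ell\})$ verifies $\alpha$. Define $\sigma$ from $s$ and $v$ by \eqref{eq:sub}. Take a maximal $\Lambda$-consistent set $\Gamma$ that contains $\neg\ax{F}_1(p,q)$, and a state $(S',T',\Pi')$ that represents it.

As in Subcase $k=0$ above, $q,\neg q\in T'$ and no plan contains $\neg q$. Since $Iq$ is false, some plan omits $q$. So $s\subseteq t^\sigma$ for all $t\in\Pi'$, with equality for at least one $t$. Moreover, $\Lit(\theta\sigma)\subseteq\{q,\neg q\}$ for every $\theta$. Consequently,
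\[
I\theta\sigma\in\Gamma\quad\text{iff}\quad s\Vdash\theta\qquad(\theta\in\LB).
\]
Now $\gamma\sigma$ is a tautology, $s\Vdash\alpha$, and $s$ is $M$-supported. Hence $\varphi\sigma\in\Gamma$ for all $\varphi\in\Delta$. But $I\ell\sigma\notin\Gamma$, because $\ell\notin s$. Since $\Lambda$ is closed under substitution, $\Delta\nvdash_\Lambda I\ell$.

\smallskip\noindent
\emph{The displayed equivalence implies that $\Lambda$ is side-effect-free.} Take $M=\emptyset$, $\gamma=p\imp q$ and $\alpha=(q\imp p)\land(\neg q\imp p)$. If $p,q\in v$, then $v\Vdash\gamma$ and $v\setminus\{q\}\Vdash\alpha$, so $q$ does not pass the test. Hence $\{\Nec\gamma,I\alpha\}\nvdash_\Lambda Iq$. By $\ax{Agg}$, $\ax{F}_1(p,q)\notin\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guard}]
Let $Q$ be the set of atoms of $\alpha$ and $\beta$. Let $B$ be the finite family of consistent sets of literals over $Q$ that verify $\alpha$ but not $\beta$, and put $\gamma=\bigwedge_{s\in B}\neg\bigwedge s$. At a state of type $2$ where $\Nec\gamma$ and $I\alpha$ are true, no plan includes a member of $B$. So every plan verifies $\beta$. Thus $(\Nec\gamma\land I\alpha)\imp I\beta\in\C_{20}$, and item 1 holds if $\chi\imp\Nec\gamma\in\Lambda$.

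Otherwise, by normality, $\chi\land\neg\Nec\neg\bigwedge s$ is $\Lambda$-consistent for some $s\in B$. Put $\pi=\alpha\land\bigwedge s$. This is classically equivalent to $\bigwedge s$, so $\chi\land\neg\Nec\neg\pi$ is $\Lambda$-consistent.

Take an atom $q$ that does not occur in $\chi$, $\alpha$ or $\beta$, and let $\theta=q\lor\neg q$. Let $\sigma$ send each $r\in Q$ with $r,\neg r\notin s$ to $(r\land\theta)\lor\neg\theta$, and fix all other atoms. Every atom is classically equivalent to its image, so $\chi\imp\chi\sigma\in\Lambda$. It follows that $\chi\imp(I\alpha\sigma\imp I\beta\sigma)\in\Lambda$.

We claim that $(I\alpha\sigma\imp I\beta\sigma)\imp\ax{F}_1(\pi,q)$ is true at every state $(S,T,\Pi)$. Assume $I\alpha\sigma\imp I\beta\sigma$ and the antecedent of $\ax{F}_1(\pi,q)$. Then
\[
\Lit(\alpha\sigma)\subseteq\Lit(\alpha)\cup\{q,\neg q\}\subseteq T .
\]
Each plan $t$ is consistent and verifies $\neg q\lor\pi$ and $q\lor\pi$, so it verifies $\pi$. Hence $s\subseteq t$, and so $s\subseteq t^\sigma$. Therefore $I\alpha\sigma$ is true, and so is $I\beta\sigma$. Since $\Nec(\pi\imp q)$ is true, no plan contains $\neg q$. If a plan $t$ omitted $q$ as well, it would verify neither $\theta$ nor $\neg\theta$. The literals over $Q$ in $t^\sigma$ would then be exactly those of $s$, and $t$ would not verify $\beta\sigma$. So every plan contains $q$, and $Iq$ is true. This proves the claim.

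By Lemma~\ref{lem:rep}, $\chi\imp\ax{F}_1(\pi,q)\in\Lambda$. Substituting $\delta$ for $q$ gives item 2.
\end{proof}

\end{document}
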